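\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OG}{\mathcal{O}_{\Gamma}}
\newcommand{\hth}{\hat{\theta}}

\title{A Short Proof of the Multimodal Laplace Formula\\ for the Expected Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the posterior distribution has several modes, a theorem of Long expresses the expected information gain of $m$ repeated observations through the modes, their weights and their Hessian matrices, with an error of order $1/m$. We give a short and elementary proof. The information gain and its approximation are shown to be the same function of two integrals, and these integrals are compared by one Taylor expansion of the forward model. No large deviation principle is used, no density is approximated under a logarithm, and three derivatives of the model suffice. The regularity conditions left implicit in the original statement are made explicit, with constants that may depend on the data. Examples show that some such conditions are necessary, that the weights must be normalized, and that the rate is sharp.
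\end{abstract}

\section{Introduction}\label{sec:intro}

In Bayesian design, experiments are commonly ranked by their expected information gain, the mean Kullback--Leibler (K-L) divergence of the posterior from the prior \cite{CV}. This quantity is a nested integral, and direct sampling of it is expensive \cite{Ryan}. For a posterior with one dominant mode, the Laplace approximation replaces the inner integral by a closed formula whose bias is $\cO(1/m)$ after $m$ observations \cite{LSTW,Beck}.

Long \cite[Theorem 1]{Long} extended the formula to $K$ modes. His argument splits the K-L integral among balls around the modes and discards the remainder by the Laplace principle. It then substitutes a Gaussian function for the posterior, both as the density and under the logarithm, and evaluates $K$ Gaussian divergences. The $\cO(1/m)$ cost of the substitution is asserted without an estimate. This step is delicate, because the relative error of the density is of order $m^{-1/2}$ and it multiplies a logarithm of order $\log m$.

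Related results describe the posterior itself. The limiting weights of the modes go back to Hwang \cite{Hwang}. The Hellinger error of the Laplace approximation is $\cO(m^{-1/2})$ for one mode \cite{SSW}, and Eg\'ea, Gu, Rudolf and Sprungk \cite{EGRS} recently obtained the same rate for several modes under a separate hypothesis on the posterior tails. These bounds do not directly give the rate $1/m$ for the information gain, and we know of no other proof of Long's theorem.

In this paper, the theorem is proved with three simplifications. First, an exact identity absorbs the entropy of the weights, the determinants and the prior terms, so that the substitution and the Gaussian divergences are not needed. Second, the forward model is expanded in place of the log-posterior, which gives a fourth order remainder from three derivatives. Third, the Laplace principle is replaced by the remark that the posterior has no modes other than the listed ones.

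Several ingredients are classical. The expression of the divergence through the likelihood and the evidence underlies nested Monte Carlo estimators \cite{Ryan,Beck}, and Clarke and Barron \cite{CB} derived information asymptotics from a Laplace approximation of the evidence. The cancellation of odd terms is the usual source of the rate $1/m$ \cite{TK}. Shrinking ellipsoids around the modes appear, for example, in \cite{EGRS}, and the smallness of the residual at a mode is used in \cite{LSTW,Beck} to simplify the Hessian matrix. No result of these papers is used in the proof.

Section \ref{sec:EIG} fixes the model and the formula. Section \ref{sec:MLA} states and proves the theorem. Section \ref{sec:EX} checks its assumptions on a multimodal model and shows the effect of unnormalized weights.

\section{Bayesian experiments and the expected information gain}\label{sec:EIG}

The parameter $\theta_t\in\R^d$ is drawn from a prior probability density function (pdf) $p=e^{h}$, and the data $\bar y=(y_1,\dots,y_m)$ are
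\[
y_i=g(\theta_t)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\Sigma_e),
\]
with noises independent of each other and of $\theta_t$. The design is fixed and is omitted from the notation. The information gain and its expectation are
\[
D(\bar y)=\int\log\left[\frac{p(\theta|\bar y)}{p(\theta)}\right]p(\theta|\bar y)\,d\theta,\qquad I=\E D(\bar y),
\]
where $\E$ denotes integration against $p(\bar y|\theta_t)p(\theta_t)\,d\bar y\,d\theta_t$.

Multiplying $g$ and the data by $\Sigma_e^{-1/2}$, we take $\Sigma_e$ to be the identity. The average of the observations is then $y=g(\theta_t)+\eta/\sqrt m$ with $\eta$ standard Gaussian, and
\begin{equation}\label{eq:post}
p(\theta|\bar y)=\frac{e^{-F(\theta)}}{Z},\qquad F=L-h,\qquad L(\theta)=\frac m2|g(\theta)-y|^2,\qquad Z=\int e^{-F}.
\end{equation}
Where $p=0$ we have $F=\infty$, and integrands containing $e^{-F}$ are taken to be zero.

A \emph{mode} is a local minimizer of $F$ at which $F$ is finite. For modes $\hth_1,\dots,\hth_K$, the covariance matrices and the weights are
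\begin{equation}\label{eq:w}
\Sigma_k=[\nabla^2F(\hth_k)]^{-1},\qquad
w_k=\frac{p(\hth_k|\bar y)\,|\Sigma_k|^{1/2}}{\sum_{j}p(\hth_j|\bar y)\,|\Sigma_j|^{1/2}},
\end{equation}
where $|\Sigma_k|$ is the determinant. These are the normalized weights of \cite[Algorithm 1]{Long}; unnormalized weights are treated in Remark \ref{rem:raw}. Long's approximation of $D$ is
\begin{equation}\label{eq:Dt}
\tilde D(\bar y)=\sum_{k=1}^K w_k\Big[\log w_k-\tfrac12\log|\Sigma_k|-h(\hth_k)\Big]-\frac d2\log(2\pi)-\frac d2 .
\end{equation}

\section{The multimodal Laplace approximation and its error}\label{sec:MLA}

The statement in \cite{Long} lists only the data model, the existence of $K$ modes and a bound on the third derivatives of $g$. Two examples with $d=K=1$ show that further regularity must be understood.

Let $g(\theta)=a\theta$ with a standard Gaussian prior. The posterior is Gaussian, and $D-\tilde D$ is half its variance, namely $1/(2+2ma^2)$. Thus the rate $1/m$ cannot be improved. The formula fails for $a=0$, where the Hessian does not grow with $m$.

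Next let $g(\theta)=\theta$ with the uniform prior on $[0,1]$, using one-sided derivatives at the endpoints. Then $\tilde D=\frac12\log(m/2\pi e)$, so $I-\E\tilde D=-\int q\log q$, where $q\le1$ is the pdf of $y$. On $[-m^{-1/2},0]$ we have $\frac18\le q\le\frac12$. The error is therefore at least $(\log2)/(8\sqrt m)$, and the formula fails because the mode is too often at or near a jump of the prior.

The argument in \cite{Long} tacitly works with separated modes, Hessian matrices of order $m$, a prior that is smooth near the modes, and constants that can be averaged over the data. Assumption \ref{as:modes} records these conditions together with the stated ones; compare \cite[Assumption 1]{EGRS}. Assumption \ref{as:prior} is our only condition away from the modes, where \cite{Long} appeals to the Laplace principle. Uniform, Gaussian and Student priors all satisfy it.

\begin{assumption}\label{as:prior}
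The model $g$ is continuous. The prior pdf is upper semicontinuous and tends to zero at infinity, and $h(\theta_t)$ has finite moments of all orders.
\end{assumption}

\begin{assumption}\label{as:modes}
For almost all data, the posterior has exactly $K=K(m,\bar y)$ modes, and there is a measurable $\Lambda=\Lambda(m,\bar y)\ge K$ such that
\begin{enumerate}
\item[(a)] the open balls $\Omega_k$ with centers $\hth_k$ and radius $1/\Lambda$ are disjoint;
\item[(b)] on these balls, the first three derivatives of $g$ and the first two derivatives of $h$ exist and have operator norms at most $\Lambda$;
\item[(c)] the eigenvalues of each $m\Sigma_k$ lie in $[1/\Lambda,\Lambda]$.
\end{enumerate}
Each moment of $\Lambda$ is bounded uniformly in $m$, as is the case when $\Lambda$ is a constant.
\end{assumption}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:prior} and \ref{as:modes}, $\E|D-\tilde D|=\cO(1/m)$. In particular,
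\[
I=\E\sum_{k=1}^K w_k\Big[\log w_k-\tfrac12\log|\Sigma_k|-h(\hth_k)\Big]-\frac d2\log(2\pi)-\frac d2+\cO\Big(\frac1m\Big).
\]
\end{theorem}

\begin{proof}
The prior pdf is bounded. A dilation of $\theta$ preserves $D$, $\tilde D$ and the assumptions, so we may suppose that $p\le1$, that is, $0\le L\le F$. Since $F$ is lower semicontinuous and tends to infinity at infinity, it attains its minimum on every nonempty closed set. Let $\hth_1$ be a global minimizer, and put
\[
\Gamma=\Lambda+\frac1Z\int(1+F)^5e^{-F}=\Lambda+\E\big[(1+F(\theta_t))^5\,\big|\,\bar y\big],
\]
so that $F(\hth_1)\le\Gamma$. The law of $F(\theta_t)=\frac12|\eta|^2-h(\theta_t)$ does not depend on $m$. By Jensen's inequality, each moment of $\Gamma$ is bounded uniformly in $m$. It therefore suffices to fix the data and prove
\begin{equation}\label{eq:point}
D-\tilde D=\OG(1/m).
\end{equation}
Here $\OG(X)$ denotes a quantity of norm at most $C\Gamma^NX$, with $C$ and $N$ depending only on $d$. We call $m$ \emph{large} if $m\ge C_0\Gamma^{N_0}$, for sufficiently large constants of the same kind.

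\medskip\noindent
\emph{Step 1: an exact identity.} Define the quadratic functions
\[
Q_k(\theta)=\tfrac12(\theta-\hth_k)^{\top}\Sigma_k^{-1}(\theta-\hth_k),\qquad F_k=F(\hth_k)+Q_k,\qquad L_k=L(\hth_k)+Q_k,
\]
which satisfy $0\le L_k\le F_k$, and the integrals
\[
Z_k=\int e^{-F_k},\qquad \tilde Z=\sum_kZ_k,\qquad A=\int Le^{-F},\qquad \tilde A=\sum_k\int L_ke^{-F_k}.
\]
We have $Z_k=(2\pi)^{d/2}|\Sigma_k|^{1/2}e^{h(\hth_k)-L(\hth_k)}$ and $w_k=Z_k/\tilde Z$. Inserting this into $\log w_k$ turns \eqref{eq:Dt} into $-\log\tilde Z-\sum_kw_k[L(\hth_k)+d/2]$. Under the pdf $e^{-F_k}/Z_k$, the variable $2Q_k$ is $\chi^2_d$, so $L_k$ has mean $L(\hth_k)+d/2$. Together with \eqref{eq:post}, this gives
\begin{equation}\label{eq:id}
D=-\log Z-\frac AZ,\qquad \tilde D=-\log\tilde Z-\frac{\tilde A}{\tilde Z}.
\end{equation}
It remains to compare $(Z,A)$ with $(\tilde Z,\tilde A)$. We shall use the bound
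\begin{equation}\label{eq:mom}
\sum_k\int(1+F_k)^5e^{-F_k}\le C\tilde Z\sum_kw_k\big(1+F(\hth_k)\big)^5=\OG(\tilde Z).
\end{equation}
For its last step, put $x_k=F(\hth_k)-F(\hth_1)\ge0$, and note that $w_k\le Z_k/Z_1\le\Lambda^de^{-x_k}$, $F(\hth_k)\le\Gamma+x_k$ and $K\le\Lambda$.

\medskip\noindent
\emph{Step 2: near the modes.} Let $m$ be large. The set $E_k=\{F_k<m^{1/4}\}$ is either empty or an ellipsoid centered at $\hth_k$. For $\theta$ in its closure, write
\[
u=\theta-\hth_k,\qquad r=g(\hth_k)-y,\qquad T=1+F_k(\theta)\le2m^{1/4}.
\]
Both $u$ and $r$ are $\OG(\sqrt{T/m})$, because $m|u|^2\le2\Lambda Q_k$ and $m|r|^2=2L(\hth_k)$. In particular, the closure of $E_k$ lies in $\Omega_k$, and the $E_k$ are disjoint. With $J=\nabla g(\hth_k)$ and $H=\nabla^2g(\hth_k)$, Taylor's theorem gives
\[
g(\theta)-y=r+Ju+\tfrac12H[u,u]+\OG(|u|^3).
\]
Squaring, we obtain
\[
L=L(\hth_k)+m\,r\cdot Ju+\frac m2\big(|Ju|^2+r\cdot H[u,u]\big)+c+\OG(T^2/m),\qquad c=\frac m2Ju\cdot H[u,u].
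\]
The linear and quadratic terms are those of the Taylor polynomial of $L=F+h$. Since $\nabla F(\hth_k)=0$, they equal $b=\nabla h(\hth_k)\cdot u$ and $Q_k+\OG(|u|^2)$, respectively. Also $h=h(\hth_k)+b+\OG(|u|^2)$. Hence
\[
L=L_k+b+c+\OG(T^2/m),\qquad F=F_k+c+\OG(T^2/m),
\]
where $b$ and $c$ are odd in $u$ and of size $\OG(T^{3/2}/\sqrt m)$. In particular $F-F_k=\OG(m^{-1/8})$, so $|F-F_k|\le1$, and
\[
e^{-F}=\big[1-c+\OG(T^3/m)\big]e^{-F_k},\qquad
Le^{-F}=\big[L_k+(b+c-cL_k)+\OG(T^4/m)\big]e^{-F_k}.
\]
The functions $F_k$ and $L_k$ are even in $u$, so the terms containing $b$ or $c$ integrate to zero over $E_k$. By \eqref{eq:mom},
\begin{equation}\label{eq:in}
\sum_k\int_{E_k}\big(e^{-F}-e^{-F_k}\big)=\OG(\tilde Z/m),\qquad
\sum_k\int_{E_k}\big(Le^{-F}-L_ke^{-F_k}\big)=\OG(\tilde Z/m).
\end{equation}

\medskip\noindent
\emph{Step 3: away from the modes.} Still with $m$ large, we claim that $1+F\ge m^{1/4}$ on the closed set $S=\R^d\setminus\bigcup_kE_k$. Take a minimizer of $F$ on $S$; we may assume that the minimum is finite. If this point lies on the boundary of some $E_k$, the claim follows from $|F-F_k|\le1$. Otherwise it is interior to $S$, so it is a mode $\hth_k$, and $\hth_k\notin E_k$ means that $F(\hth_k)\ge m^{1/4}$.

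Thus $1+L\le(1+F)^5/m$ on $S$, and likewise $1+L_k\le(1+F_k)^5/m$ outside $E_k$. The parts of $Z$ and $A$ omitted in \eqref{eq:in} are therefore at most $\Gamma Z/m$, and those of $\tilde Z$ and $\tilde A$ are $\OG(\tilde Z/m)$ by \eqref{eq:mom}. Consequently,
\[
|Z-\tilde Z|+|A-\tilde A|=\OG\big((Z+\tilde Z)/m\big).
\]
As $m$ is large, $\tilde Z/Z=1+\OG(1/m)$ lies in $[\frac12,2]$. Since $A\le\Gamma Z$, the identity \eqref{eq:id} gives \eqref{eq:point}.

\medskip\noindent
\emph{Step 4: the remaining values of $m$.} For every $m$, the bounds on $\nabla g$ and $\nabla h$ give $F\le F(\hth_1)+3$ within distance $1/(\Gamma^2\sqrt m)$ of $\hth_1$. Integrating over this ball, and using (c) for $\tilde Z$, we find
\[
Z\ge C^{-1}(\Gamma^4m)^{-d/2}e^{-F(\hth_1)},\qquad
\Big(\frac{2\pi}{\Lambda m}\Big)^{d/2}\le\tilde Ze^{F(\hth_1)}\le K\Big(\frac{2\pi\Lambda}{m}\Big)^{d/2}.
\]
Now $0\le D\le-\log Z$, and $\tilde A=\OG(\tilde Z)$ by \eqref{eq:mom}. So $D$ and $\tilde D$ are both $\OG(\log2m)$, which is $\OG(1/m)$ when $m<C_0\Gamma^{N_0}$.
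\end{proof}

\begin{remark}\label{rem:point}
The estimate \eqref{eq:point} holds for each data set that satisfies (a)--(c) and has $\Gamma<\infty$. It applies, for instance, to a uniform prior when the modes are interior and nondegenerate. It also allows exceptional data. Suppose that Assumption \ref{as:modes} holds only on a set $R$ of data of probability $1-\cO(m^{-4})$, and that $\E|g(\theta_t)|^4<\infty$. Jensen's inequality gives $0\le D\le-\log Z\le\int Lp$, so $\E D^2=\cO(m^2)$. The Cauchy--Schwarz inequality then yields $I=\E[\tilde D\,\mathbf 1_R]+\cO(1/m)$.
\end{remark}

\begin{remark}\label{rem:raw}
The proof in \cite{Long} introduces the weights as $p(\hth_k|\bar y)(2\pi)^{d/2}|\Sigma_k|^{1/2}$ and then treats their sum as one. These numbers equal $Ww_k$, where $W=\tilde Z/Z$. Steps 3 and 4 give $W=1+\OG(1/m)$ for all $m$. If $D^*$ denotes \eqref{eq:Dt} with $Ww_k$ in place of $w_k$, then
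\begin{equation}\label{eq:raw}
D^*-\tilde D=W\log W+(W-1)\Big(\tilde D+\frac d2\log(2\pi e)\Big)=\OG\Big(\frac{\log2m}{m}\Big).
\end{equation}
Hence $I=\E D^*+\cO(m^{-1}\log 2m)$. Section \ref{sec:raw} shows that the logarithm cannot be removed, so the theorem must be read with normalized weights.
\end{remark}

\section{Analytical validation}\label{sec:EX}

\subsection{A model of squared parameters}\label{sec:sq}

We adapt the quadratic model of \cite[Section 5.1]{Long} by giving it a smooth prior. Let $d=1$ and
\[
g(\theta)=\theta^2,\qquad p(\theta)\propto\exp(-\theta^2-\theta^{-2}),\qquad p(0)=0.
\]
Assumption \ref{as:prior} holds. In the variable $x=\theta^2>0$, the function $F$ is, up to a constant,
\[
f(x)=\frac m2(x-y)^2+x+\frac1x .
\]
This function is strictly convex and has a unique minimizer $\hat x>0$. For all data there are thus exactly two modes, $\pm\sqrt{\hat x}$, and
\[
\Sigma_k^{-1}=4\hat x\kappa,\qquad \kappa=f''(\hat x)=m+2\hat x^{-3}.
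\]
Conditions (a)--(c) hold with $\Lambda=C(\hat x+1/\hat x)^2$ for an absolute constant $C$. Moreover,
\begin{equation}\label{eq:ex}
\frac m2(\hat x-y)^2+\hat x+\frac1{\hat x}\le f(\theta_t^2)=\frac{\eta^2}{2}+\theta_t^2+\theta_t^{-2},
\end{equation}
so the moments of $\Lambda$ are bounded uniformly in $m$. Theorem \ref{th:main} applies with no exceptional data. Products of this model give examples in $\R^d$ with $2^d$ modes.

\subsection{The effect of unnormalized weights}\label{sec:raw}

In the same model, fix $\theta_t\ne0$ and $\eta$, and let $m\to\infty$. By \eqref{eq:ex}, $\hat x\to\theta_t^2$, and hence $\tilde D/\log m\to\frac12$. The substitution $\theta^2=\hat x+v$ gives
\[
\frac1W=\sqrt{\frac{\kappa}{2\pi}}\int_{-\hat x}^{\infty}\psi(v)e^{-\kappa v^2/2}\,dv,\qquad
\psi(v)=\Big(1+\frac v{\hat x}\Big)^{-1/2}\exp\Big(\frac{v^3}{\hat x^3(\hat x+v)}\Big).
\]
The integrand is at most $(1+v/\hat x)^{-1/2}e^{-mv^2/2}$, so the range $|v|>\hat x/2$ contributes an exponentially small amount. On the remaining range,
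\[
\psi(v)=1-\frac{v}{2\hat x}+\frac{3v^2}{8\hat x^2}+\cO(|v|^3).
\]
It follows that $m(W-1)\to-3/(8\theta_t^4)$. By \eqref{eq:raw}, the variables $m(D^*-\tilde D)/\log m$ converge almost surely to $-3/(16\theta_t^4)$ and are bounded in mean square. Their expectations therefore converge, and Theorem \ref{th:main} yields
\[
I-\E D^*\sim\frac3{16}\,\E\big[\theta_t^{-4}\big]\,\frac{\log m}{m}.
\]

\section{Conclusion}\label{sec:CC}

Long's formula is the exact expression $-\log Z-A/Z$ for the information gain, evaluated on the quadratic models at the modes. Its $\cO(1/m)$ error follows from one Taylor expansion of the forward model, the symmetry of an ellipsoid, and the absence of further modes. The argument bounds the error for each data set and in absolute mean, and it allows the number of modes and the regularity constants to vary with the data. It also shows that normalizing the weights saves a factor $\log m$ in the error.

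\end{document}
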